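# DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS: A PROOF BY THE FIRST SHORT SWEEP

Claude

*Autonomous unpublished manuscript*

Bauschke and Lewis proved that Dykstra's algorithm with Bregman projections converges to the Bregman projection of its starting point onto an intersection of finitely many closed convex sets in Euclidean space. They assume that the underlying function is Legendre, co-finite and very strictly convex, and that the interior of its domain contains the starting point and meets the intersection. We give a short proof under exactly these hypotheses. The idea is to stop at the first sweep in which no step is longer than ε. Because all earlier sweeps are longer, dominated convergence closes the duality gap as ε tends to zero, and the Boyle–Dykstra lemma on square-summable sequences is not needed.

*Keywords:* Best approximation; Bregman projection; Dykstra's algorithm; Lagrangian; Legendre function

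*Mathematics Subject Classifications 2020:* Primary: 90C25; Secondary: 41A29, 65K05

## 1. INTRODUCTION

Our setting consists of

> a Euclidean space $E$, and closed convex subsets $C_1,\dots,C_N$ of $E$ with intersection $C$,

together with

> a Legendre function $f$ on $E$ (Definition 2.1), the set $U:=\operatorname{int}(\operatorname{dom}f)$, and the *Bregman distance*
> $$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\in[0,+\infty]\qquad(x\in E,\ y\in U).$$

Given $x_0\in U$, the *best approximation problem* is to minimize $D(\cdot,x_0)$ over $C$. Dykstra's algorithm does this by sweeping repeatedly through the sets, projecting onto one at a time and keeping a correction vector for each. It has been studied in two settings.

1. For $f=\frac12\|\cdot\|^2$ the projections are orthogonal. The method is due to Dykstra [8], and Boyle and Dykstra [4] proved convergence whenever $C\neq\emptyset$. Han [10] and Gaffke and Mathar [9] recognized it as coordinate ascent on a dual problem. Later treatments include [2, Theorem 30.7], [12] and [13].

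2. The version with Bregman projections [5] was proposed by Censor and Reich [7], who treated halfspaces. Bauschke and Lewis [3, Theorem 3.2] proved convergence for arbitrary closed convex sets, when $f$ is also co-finite and very strictly convex and $C\cap U\ne\emptyset$. Dual analyses are given by Tseng [16], under a stronger constraint qualification, and by Bregman, Censor and Reich [6]. Pinto and Pischke [14] obtain quantitative and infinite-dimensional versions.

The obstacle in both settings is that the correction vectors may be unbounded. The steps of the algorithm tend to zero, but the error to be controlled is a step multiplied by a correction. The usual remedy is a lemma of Boyle and Dykstra, which plays an $O(\sqrt n)$ growth bound against the divergence of the harmonic series.

*Our aim is a short proof of the full Bauschke–Lewis theorem that needs neither this lemma nor any rate of growth.*

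We look at the *first* sweep whose steps are all at most $\varepsilon$. The corrections used there were accumulated during longer sweeps, so the error is dominated, term by term, by a convergent series of squared steps. The rest of the proof evaluates one Lagrangian at three points.

Section 2 contains the two facts needed to define the algorithm. Beyond these, only elementary analysis is used. Section 3 gives the proof and compares it with earlier ones. Section 4 applies the same argument to orthogonal projections in Hilbert space and to essentially cyclic control.

Terminology is that of [15]. In particular, $f^*$ is the Fenchel conjugate of $f$.

## 2. TOOLS

### 2.1. The Function

**DEFINITION 2.1** Let $f$ be a closed proper convex function on $E$ with $U\ne\emptyset$. It is called

(i) *Legendre* if it is differentiable and strictly convex on $U$, and $\|\nabla f(x)\|\to+\infty$ as $x\in U$ approaches any boundary point of $U$ (see [15, Section 26]);

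(ii) *co-finite* if $\operatorname{dom}f^*=E$ (see [15, Corollary 13.3.1]);

(iii) *very strictly convex* if it is twice continuously differentiable on $U$, with positive definite Hessian at every point of $U$ (see [3, Definition 2.8]).

**Fact 2.2** ([15, Theorem 26.5]) If $f$ is Legendre and co-finite, then $\nabla f$ is a homeomorphism of $U$ onto $E$, with inverse $\nabla f^*$.

### 2.2. The Projections

**Fact 2.3** ([1, Theorem 3.12]) Let $f$ be Legendre, let $S$ be a closed convex set meeting $U$, and let $y\in U$. Then $D(\cdot,y)$ has exactly one minimizer over $S$, and it lies in $U$.

This minimizer is the *Bregman projection* $P_Sy$. The derivative of $D(\cdot,y)$ at $P_Sy$ towards any point of $S$ is nonnegative, that is,
$$\langle\nabla f(y)-\nabla f(P_Sy),\,x-P_Sy\rangle\le0\qquad(x\in S).\tag{1}$$

## 3. MAIN RESULT

**THEOREM 3.1** (Bauschke and Lewis [3, Theorem 3.2]) *Let $f$ be Legendre, co-finite and very strictly convex on $E$. Let $C_1,\dots,C_N$ be closed convex sets whose intersection $C$ meets $U$, and extend them periodically by $C_{n+N}:=C_n$. Starting from $x_0\in U$ and $q_{1-N}=\dots=q_0=0$, define for $n\ge1$*
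$$x_n:=P_{C_n}\nabla f^*\big(\nabla f(x_{n-1})+q_{n-N}\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n-N}-\nabla f(x_n).\tag{2}$$
*Then $(x_n)$ converges to $p:=P_Cx_0$.*

*Proof* By Facts 2.2 and 2.3, the sequences are well defined and $x_n\in C_n\cap U$ for $n\geq1$.

**Step 1: The Lagrangian.** Put $h_n(x):=\langle q_n,x-x_n\rangle$ for $n\ge1$, and $h_n:=0$ for $n\le0$. For $n\ge1$ we have $h_n(x_n)=0$, and $h_n\le0$ on $C_n$ by (1) and (2). For $n\ge0$ define
$$L_n:=D(\cdot,x_0)+h_{n-N+1}+\dots+h_n,\qquad d_n:=L_n(x_n).$$
The gradient
$$\nabla L_n(x_n)=\nabla f(x_n)-\nabla f(x_0)+q_{n-N+1}+\dots+q_n$$
vanishes for $n=0$, and by (2) it does not depend on $n$. So $L_n$ and $d_n+D(\cdot,x_n)$ have the same value and gradient at $x_n$. Each is $f$ plus an affine function, hence
$$L_n=d_n+D(\cdot,x_n).\tag{3}$$
Evaluating at $p\in C$, and then at $x_n\in C_n$ for $n\geq 1$, gives
$$d_n+D(p,x_n)=L_n(p)\le D(p,x_0),\tag{4}$$
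$$d_{n-1}+D(x_n,x_{n-1})=L_{n-1}(x_n)=d_n+h_{n-N}(x_n)\le d_n.\tag{5}$$
Thus $(d_n)$ increases from $d_0=0$ to a finite limit $d$, and
$$D(p,x_n)\le D(p,x_0),\qquad\sum_{n\ge1}D(x_n,x_{n-1})\le d.\tag{6}$$

**Step 2: Compactness.** Expanding $D(p+u,x_n)\ge0$ and using (6), we get
$$\langle\nabla f(x_n),u\rangle\le f(p+u)-f(p)+D(p,x_0).$$
The right side is independent of $n$, and it is finite for all small $u$ because $p\in U$. Hence $(\nabla f(x_n))$ is bounded. By Fact 2.2, the point $p$ and all the $x_n$ lie in a compact subset of $U$. Its convex hull $K$ is again a compact subset of $U$.

The Hessian is continuous and positive definite, so on $K$ its eigenvalues lie in some interval $[2\theta,\Theta]$ with $\theta>0$. Taylor's formula and the mean value inequality give
$$D(x,y)\ge\theta\|x-y\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le\Theta\|x-y\|\qquad(x,y\in K).\tag{7}$$

**Step 3: The first short sweep.** The $m$th *sweep* consists of the indices $k$ with $(m-1)N<k\le mN$. Let $r_m$ be the largest of its steps $\|x_k-x_{k-1}\|$. By (6) and (7), $\sum_mr_m^2<+\infty$. For $k$ in the $m$th sweep,
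$$\|x_k-x_{mN}\|\le Nr_m,\qquad\|q_k\|\le\Theta(r_1+\dots+r_m).\tag{8}$$
The first bound is the triangle inequality. The second holds because $\|q_k-q_{k-N}\|\le\Theta r_m$, by (2) and (7).

Given $\varepsilon>0$, let $m$ be the *first* index with $r_m\le\varepsilon$. Then
$$r_m\le\min\{r_j,\varepsilon\}\qquad\text{for every }j\le m.$$
Put $y_\varepsilon:=x_{mN}$. By (8), this point is within $N\varepsilon$ of each $C_i$. By the definition of $d_{mN}$ and (8),
$$\begin{aligned}D(y_\varepsilon,x_0)&=d_{mN}+\sum_{k=(m-1)N+1}^{mN}\langle q_k,x_k-x_{mN}\rangle\\&\le d+N^2\Theta\sum_{j=1}^mr_jr_m\ \le\ d+N^2\Theta\sum_{j=1}^\infty r_j\min\{r_j,\varepsilon\}.\end{aligned}\tag{9}$$
The terms of the last series are at most $r_j^2$, and each tends to $0$ with $\varepsilon$. By dominated convergence, so does their sum.

Let $z\in K$ be a cluster point of $y_\varepsilon$ as $\varepsilon\downarrow0$. Then $z\in C$ and $D(z,x_0)\le d$, so $D(p,x_0)\le d$ by the definition of $p$. Now (7) and (4) yield
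$$\theta\|p-x_n\|^2\le D(p,x_n)\le d-d_n\to0.\qquad\blacksquare$$

**Remark 3.2** Several ingredients come from earlier work.

- The numbers $d_n$ are the values of the dual objective. Dual ascent is the viewpoint of [9, 10] for orthogonal projections and of [6, 16] for Bregman projections. For linear constraints it goes back to [5].
- Using the monotonicity of these values to pass from one cluster point to the whole sequence is the method of Gaffke and Mathar [9]; see also Pang's adaptation [12, Theorem 2.10].
- Step 2 begins with the standard proof that $f^*-\langle p,\cdot\rangle$ is coercive when $p\in U$. The estimates (7) are those of [3, Proposition 2.10].
- Bounding the corrections by the accumulated steps, as in (8), is due to Boyle and Dykstra [4].

The choice of the first short sweep, and the resulting domination in (9), appear to be new.

**Remark 3.3** Four parts of the proof in [3] are no longer needed.

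- The two-index identity [3, (4)], proved there by induction from the three-point identity, is replaced by (3).
- Four results on sequences of Bregman distances, imported there from [1, Proposition 3.2, Theorems 3.8 and 3.9, Corollary 3.11], are not used. The first inequality of Step 2 and the estimates (7) suffice.
- The Boyle–Dykstra lemma [3, Proposition 3.1] is replaced by the choice of $m$. The proof of that lemma uses the Cauchy–Schwarz inequality twice and then derives a contradiction from the harmonic series.
- The identification of a cluster point through a variational inequality, and the further subsequence argument by contradiction, are replaced by the last three sentences of Step 3.

For orthogonal projections, the dual approach already avoids the first and last of these parts, but it retains the third. The proof in [12], which follows [9], bounds the corrections by $O(\sqrt n)$ and shows by contradiction that the steps are $o(1/\sqrt n)$ along a subsequence [12, (2.18)]. The same lemma appears as [2, Lemma 30.6] and, in quantitative form, as [13, Lemma 2.9]. Step 3 therefore removes an ingredient even from these proofs of the classical case. This step-by-step comparison does not extend to [6] and [14], which have further goals: a geometric interpretation of the algorithm and effective bounds, respectively.

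**Remark 3.4** Square summability would not control the error at an arbitrary short sweep. Let $r_m=m^{-1/3}$ when $m$ is a power of $2$, and $r_m=m^{-2/3}$ otherwise. Then $\sum_mr_m^2<+\infty$, yet $r_m(r_1+\dots+r_m)\ge1$ at every power of $2$.

## 4. APPLICATIONS

The argument also proves the original theorem of Boyle and Dykstra.

**Example 4.1** ([4]) Replace $E$ by a real Hilbert space, let $f=\frac12\|\cdot\|^2$, and assume $C\ne\emptyset$. Then the sequence $(x_n)$ defined by (2) converges in norm to $P_Cx_0$.

Indeed, Step 1 is unchanged, and (6) shows that $(x_n)$ is bounded. Step 2 is unnecessary, because (7) holds everywhere with $\theta=\frac12$ and $\Theta=1$. In Step 3, take for $z$ the weak limit of a subsequence of $(y_{1/l})_{l\ge1}$. The function $D(\cdot,x_0)$ and the distances to the sets $C_i$ are convex and continuous, hence weakly lower semicontinuous. So again $z\in C$ and $D(z,x_0)\le d$, and the last display of the proof applies.

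The sets need not be visited cyclically. Other orders are studied in [11, 12, 16], and the next statement is included to show how little the proof changes.

**THEOREM 4.2** *Let $E$, $f$, $C_1,\dots,C_N$ and $x_0$ be as in Theorem 3.1. Let $i(1),i(2),\dots$ be indices in $\{1,\dots,N\}$, and assume that for some integer $T$, any $T$ consecutive terms include all $N$ indices. Let $n'$ be the last time before $n$ with $i(n')=i(n)$, or $0$ if there is none. Put $q_0:=0$ and, for $n\ge1$,*
$$x_n:=P_{C_{i(n)}}\nabla f^*\big(\nabla f(x_{n-1})+q_{n'}\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n'}-\nabla f(x_n).$$
*Then $(x_n)$ converges to $P_Cx_0$.*

*Proof* Define $h_n$ as before. Let $W_n$ consist of the most recent time of use of each index that has occurred up to time $n$, and put $L_n:=D(\cdot,x_0)+\sum_{k\in W_n}h_k$. Then $L_n=L_{n-1}-h_{n'}+h_n$, so Steps 1 and 2 hold with $n'$ in place of $n-N$.

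In Step 3, use sweeps of $T$ steps. The set $W_{mT}$ lies in the $m$th sweep and contains one time for each of the $N$ indices. For $k\in W_{mT}$,
$$\|x_k-x_{mT}\|\le Tr_m,\qquad\|q_k\|\le T\Theta(r_1+\dots+r_m).$$
Choose $m$ as before. Then $y_\varepsilon:=x_{mT}$ is within $T\varepsilon$ of each set, and it satisfies the final bound in (9) with $NT^2$ in place of $N^2$. The rest of the proof is unchanged. $\blacksquare$
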